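# A Betting Approach to Data Sharing: What Can Be Learned in Every Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that pays for data wants to learn from what it receives. Existing data sharing mechanisms make honest reporting one equilibrium among many, and in the others the platform may learn nothing. We ask what can be guaranteed in *every* equilibrium, when the prior is unknown and agents can fabricate data using arbitrary side information. The platform holds $k$ trusted points and pays each agent at most $B$, while collecting data costs an agent $c$.

For every finite statistical decision problem we determine the best guarantee exactly. As the number of agents grows, it converges to $\rho(c/B)$, where $\rho$ is an explicit function of the problem. A mechanism that asks only for data comes within a factor of two.

One trusted point suffices to run any statistical query algorithm at polynomial cost. For classification under a fixed input distribution, nothing else can be learned with polynomial payments when the trusted sample and each agent's dataset have logarithmic size. If a larger trusted sample is available with exponentially small probability, every finite class becomes learnable at the usual rate.

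## 1 Introduction

Models are increasingly trained on data supplied by self-interested contributors. Collecting data is costly and fabricating it is nearly free, so a platform must give contributors a reason to do the work.

The usual remedy scores each submission against the others. Chen, Zhu and Kandasamy [2] did this for normal means. Clinton, Zeng, Chen, Zhu and Kandasamy [1] reached general distributions with a loss modeled on the Cramér–von Mises (CvM) statistic. If the designer knows the prior, truthful reporting is a Nash equilibrium of their mechanism. Without the prior it is an $\varepsilon$-approximate equilibrium, with $\varepsilon$ of the same order as the truthful loss itself.

These results leave open whether the platform learns anything. In the prior-agnostic mechanism of [1], agents who all submit copies of one point receive zero loss, so this is an exact equilibrium. Moreover, a contributor with a pretrained generative model knows things about the distribution that the designer does not, and may profit from them.

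**Our contributions.** We study the learning outcome directly. We find the smallest risk that can be guaranteed over all priors, all side information and all equilibria, and we give mechanisms that attain it. Agents in these mechanisms may fabricate. The payments ensure that any fabrication which serves the agent also preserves the guarantee.

### 1.1 Overview of Contributions

**Model.** Each of $m$ agents can pay $c$ to draw $n$ points from an unknown distribution $P$, and may submit anything. The designer holds $k$ hidden points from $P$ and pays each agent an amount in $[0,B]$. We think of $k$ as tiny, often $k=1$. Some trusted data is necessary: when $k=0$, every mechanism has an equilibrium in which nothing is learned.

**Key technical challenges.** First, exact truthfulness for all priors is unavailable. An agent who already knows $P$ learns nothing from her data. She reports truthfully only if all datasets in the support of $P$ earn the same expected payment. If that holds for every $P$, nobody has a reason to collect.

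Second, scoring agents separately does not aggregate their information. Suppose that each agent holds one bit, $P(1)\in\{0.6,0.9\}$, and agents are paid for matching a trusted bit. Then everyone submits $1$.

Third, one trusted point is too little to tell a good submission from a bad one. It can only shape incentives.

**Our method and results.** We treat each submission as a bet on the trusted sample, at odds set by the earlier submissions. A regret bound caps the total winnings. In equilibrium, each agent wins at least what honest data would win, less her cost. Hence honest data has little edge in a typical round. A minimax argument chooses the bets so that a small edge implies a good output.

For a prior $\Pi$, let $R(\Pi)$ be the Bayes risk given only the trusted sample. Let $V(\Pi)$ measure how well that sample distinguishes a genuine dataset from the best fabricated one. Let $\rho$ be the least nondecreasing concave function with $R(\Pi)\le\rho(V(\Pi))$ for all $\Pi$. Our main result, Theorem 3, shows that the best guarantee with $2m$ agents on a data space $\mathcal X$ satisfies

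$$\rho\Big(\frac cB\Big)\ \le\ \mathrm{OPT}_{2m}\ \le\ \rho\Big(\frac cB+\sqrt{\frac{k\log|\mathcal X|}{m}}\Big).$$

The lower bound holds even if the designer knows the prior. The upper bound uses no prior.

**Applications.** In §4 we apply these ideas to three problems. We find the limiting accuracy of a marketplace for mean estimation. We relate learning from strategic agents to statistical query (SQ) learning in both directions. Finally, we show that very rare audits remove the SQ barrier.

### 1.2 Related Work

**Truthful data sharing.** The works [1–6] construct mechanisms with a truthful or nearly truthful equilibrium, several of them building on peer prediction [7]. They do not bound the risk over all equilibria and all priors. The idea that untruthful reports can still help an estimate appears in the Peer Truth Serum [8], which gives asymptotic accuracy under conditions on beliefs.

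**Limited ground truth.** Trusted reports are a known way to remove uninformative equilibria [9, 10]. De Alfaro et al. [11] pass incentives down a hierarchy of workers, and our audit ladder adapts their idea. These works elicit answers to individual tasks under assumptions on the signals. Verification of learning [12] uses trusted samples to check a proposed model, which needs more samples as the accuracy increases.

**Paying for information.** Optimal scores and contracts for a single agent are studied in [13, 14]. Our $V(\Pi)$ is a quantity of this kind: the largest incentive to collect that a score in $[0,1]$ can create. Paying for successive improvements comes from market scoring rules [15] and their use in learning [16]. Bounding all equilibria through one fixed deviation is the smoothness method [17]. Concave envelopes over public signals are standard in information design [18].

**Statistical queries.** The SQ model is due to Kearns [19]. Feldman [20] characterized it by combining minimax duality with multiplicative weights, and we borrow that combination. Similar dualities underlie the decision–estimation coefficient [21]. Lemma 2 is in the spirit of the reduction from multi-sample queries in [22]. Our equivalence parallels the one between SQ learning and local privacy [23]. To our knowledge, neither the formula for the optimal guarantee nor this equivalence was previously known.

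## 2 Mechanisms That Ask Only for Data

We write $Pf$ for the expectation of $f$ under $P$, $P^j$ for the $j$-fold product, and $\Delta(\cdot)$ for the set of distributions. All maps are measurable and logarithms are natural.

**Setting.** A *problem* consists of a class $\mathcal C$ of distributions on $\mathcal X$, a set $\mathcal H$ of outputs, and a loss $L:\mathcal C\times\mathcal H\to[0,1]$.

An *environment* is any joint law of $P\in\mathcal C$ and finite-valued signals $(S_i,S_i')_{i\le m}$. The signals may describe pretrained models, public knowledge or coordination devices. The agents know the environment and the designer does not. Given $P$ and the signals, the datasets $X_i\sim P^n$ and the trusted sample $Z\sim P^k$ are independent.

Agent $i$ sees $S_i$ and privately decides whether to observe $X_i$ at cost $c\ge0$. She then sees $S_i'$ and sends a message. Using the messages, $Z$ and private coins, the mechanism chooses payments $\pi_i\in[0,B]$ and an output $h\in\mathcal H$. Agents maximize expected payment minus cost. The *risk* of a strategy profile is $\mathbb E L(P,h)$.

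**Requirements.** The *guarantee* of a mechanism is the supremum of its risk over all environments and all mixed Bayes–Nash equilibria. We want it to be small. Equilibria exist whenever $\mathcal X$ and the message sets are finite. They are individually rational, since payments are nonnegative and collection is optional.

A mechanism is *data-only* if each message is a dataset $Y_i\in\mathcal X^n$. For these mechanisms we need much less than equilibrium.

**Definition 1.** Let $\pi_i^{\rm hon}$ be agent $i$'s payment if she alone switches to collecting and submitting $X_i$. A profile is *sensible* if

$$\mathbb E\pi_i\ \ge\ \mathbb E\pi_i^{\rm hon}-c\qquad\text{for every } i. \tag{1}$$

Every equilibrium is sensible. So is any profile in which agents depart from honesty only when it benefits them. No agent needs to compute a posterior.

### 2.1 Warm-up: Means and Distribution Functions

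Let $\mathcal X$ be arbitrary. Let $\psi$ map $\mathcal X$ into a separable Hilbert space, with $\|\psi(x)-\psi(x')\|\le1$ for all $x,x'$. We estimate $\theta=P\psi$ using one trusted point $Z$. Put $\sigma^2=\mathbb E\|\psi(Z)-\theta\|^2$.

**Algorithm 1 (A cumulative score).**

1. Let $\bar y_i$ be the average of $\psi$ over $Y_i$.
2. Set $G_0=0$ and $G_i=\sum_{j\le i}(\bar y_j-\psi(Z))$.
3. Pay $\displaystyle \pi_i=\frac B2\Big(1-\frac{\|G_i\|^2-\|G_{i-1}\|^2}{2i-1}\Big)$.
4. Output $\bar y=\frac1m\sum_i\bar y_i$.

*Design intuition.* Each agent is charged for her effect on the accumulated error. If earlier agents lean toward a common guess, a later agent is rewarded for correcting them.

**Theorem 1.** *In every environment and every sensible profile of Algorithm 1,*

$$\mathbb E\|\bar y-\theta\|^2\le\frac{\sigma^2}{mn}+\frac{2c}{B}.$$

*This remains true if $\psi$ depends on further trusted points, the designer's coins, or the submissions of agents other than these $m$.*

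The first term is exactly the error of $mn$ genuine points. For example, take features $\varphi^1,\dots,\varphi^K$ as in [1] and a second trusted point $T$, and set
$$\psi(x)=K^{-1/2}\big(1\{\varphi^j(x)\le\varphi^j(T)\}\big)_{j\le K}.$$
The left side becomes the expected CvM distance between the pooled submissions and $P$, averaged over the features. So when agents already hold their data ($c=0$), the submissions are at least as accurate as the genuine data in every equilibrium.

The designer also need not know the dataset sizes. Suppose that the environment gives agent $i$ a dataset of size $n_i\ge1$, and let $N=\sum_i n_i$.

**Proposition 1.** *Let agent $i$ submit any nonempty dataset and a weight $w_i\in[0,1]$. Start from any $\hat\theta_0\in\psi(\mathcal X)$, set $\hat\theta_i=(1-w_i)\hat\theta_{i-1}+w_i\bar y_i$, and pay $B(1-\|\hat\theta_i-\psi(Z)\|^2)$. In every equilibrium, $\mathbb E\|\hat\theta_m-\theta\|^2\le\sigma^2/N+mc/B$.*

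### 2.2 A General Mechanism for Arbitrary Problems

From now on $\mathcal X$, $\mathcal H$ and all message sets are finite unless stated otherwise. The class $\mathcal C$ is arbitrary. Let $k\ge1$, $|\mathcal X|\ge2$ and $D=k\log|\mathcal X|$.

For a prior $\Pi$ on $\mathcal C$, let $J_\Pi$ be the joint law of $(X_i,Z)$, and let $\mu_\Pi$ be the law of $Z$. A *rule* is a map $\delta:\mathcal X^k\to\Delta(\mathcal H)$. Its risk $L(\Pi,\delta)$ is $\mathbb EL(P,h)$, where $P\sim\Pi$, $Z\sim P^k$ and $h\sim\delta(Z)$.

**Definition 2.** Set
$$R(\Pi)=\min_\delta L(\Pi,\delta),\qquad V(\Pi)=\min_{q\in\Delta(\mathcal X^n)}\mathrm{TV}(J_\Pi,\ q\otimes\mu_\Pi),$$
$$\rho(\tau)=\sup\Big\{\sum_s w_sR(\Pi_s)\ :\ \sum_s w_sV(\Pi_s)\le\tau\Big\}.$$
The supremum is over finite families of priors $\Pi_s$ with probability weights $w_s$.

Here $q$ represents a fabricator who has seen no data. Point masses have $V=0$, so $\rho$ is defined on $[0,\infty)$. It is concave and nondecreasing, with values in $[0,1]$. In particular, $\rho(a\tau)\le a\rho(\tau)$ for $a\ge1$.

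A *bet* is a function $u:\mathcal X^n\times\mathcal X^k\to[0,1]$. At *odds* $\mu\in\Delta(\mathcal X^k)$, the edge of honest data is
$$\operatorname{edge}(\Pi,\mu,u)=J_\Pi u-\max_{y\in\mathcal X^n}\mu\,u(y,\cdot).$$
The next lemma supplies a rule and a bet such that honest data has a large edge whenever the rule performs badly.

**Lemma 1.** *Fix $\tau>0$, a supergradient $\lambda\ge0$ of $\rho$ at $\tau$, odds $\mu$, and $\beta\ge0$.*

*(i) There is a pair $(\delta,u)$ such that every prior $\Pi$ satisfies*
$$L(\Pi,\delta)\le\rho(\tau)+\lambda\big(2\operatorname{edge}(\Pi,\mu,u)-\tau\big).$$

*(ii) There is a pair $(\delta,u)$ such that every prior $\Pi$ with $\mathrm{TV}(\mu_\Pi,\mu)\le\beta$ satisfies*
$$L(\Pi,\delta)\le\rho(\tau)+\lambda\big(\operatorname{edge}(\Pi,\mu,u)+\beta-\tau\big).$$

**Algorithm 2 (Betting with data).** Set $\tau=2c/B+\sqrt{2D/m}$ and $\eta=\sqrt{8D/m}$. Let $\mu_1$ be uniform on $\mathcal X^k$. After receiving all submissions, do the following for $i=1,\dots,m$.

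1. Take $(\delta_i,u_i)$ from Lemma 1(i) at odds $\mu_i$.
2. Pay agent $i$ the amount $B\,u_i(Y_i,Z)$.
3. Set $\mu_{i+1}(z)\propto\mu_i(z)\exp(\eta\,u_i(Y_i,z))$.

Output $h\sim\delta_I(Z)$, where $I$ is uniform on $\{1,\dots,m\}$.

**Theorem 2.** *In every environment and every sensible profile, Algorithm 2 has risk at most*
$$\rho\Big(\frac{2c}B+\sqrt{\frac{2D}m}\Big)\ \le\ 2\rho\Big(\frac cB+\sqrt{\frac D{2m}}\Big).$$

## 3 An Exactly Optimal Mechanism

Algorithm 2 loses a factor of two because its bets must also correct inaccurate odds. We remove this loss by asking other agents to set the odds.

**Changes to Algorithm 2.** There are now $m$ *contributors* and $m$ *forecasters*. Set $\tau=c/B+\sqrt{D/m}$ and $\beta=\frac18\sqrt{D/m}$. Choose a finite grid $\mathcal G\subset\Delta(\mathcal X^k)$ so fine that every distribution is within total variation $\beta$ of each of its Euclidean nearest points in $\mathcal G$.

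Let $H_t=(\mu_1,Y_1,\dots,\mu_t,Y_t)$ denote the history. Contributor $t$ submits a dataset $Y_t$. Forecaster $t$ submits a map $f_t$ from possible values of $H_{t-1}$ to $\mathcal G$. This amounts to showing her the history and asking for a forecast of $Z$.

**Algorithm 3 (Betting at elicited odds).** For $t=1,\dots,m$:

1. Set $\mu_t=f_t(H_{t-1})$.
2. Pay forecaster $t$ the amount $B(1-\frac12\|\mu_t-e_Z\|_2^2)$, where $e_Z$ is the point mass at $Z$.
3. Take $(\delta_t,u_t)$ from Lemma 1(ii) at odds $\mu_t$.
4. Pay contributor $t$ the amount $B\,u_t(Y_t,Z)$.

Output $h\sim\delta_I(Z)$, where $I$ is uniform on $\{1,\dots,m\}$.

**Theorem 3 (Main theorem).** *Fix any problem and any $n,k,c,B$.*

*(a) For every $\varepsilon>0$ and every number of agents, there is an environment in which every mechanism has an equilibrium with risk at least $\rho(c/B)-\varepsilon$.*

*(b) In every environment, every equilibrium of Algorithm 3 has risk at most $\rho\big(c/B+\sqrt{D/m}\big)$.*

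*Hence, for $c>0$, the optimal guarantee converges to $\rho(c/B)$ as the number of agents grows.*

Taking $m\ge D(B/c\varepsilon)^2$ comes within a factor $1+\varepsilon$ of the limit. This number grows only linearly with the bit length of a data point.

The environment in (a) does not depend on the mechanism, so knowing the prior would not improve the worst case. It uses a public signal that arrives after the collection decision. With no side information at all, the same proof gives the lower bound $\rho_0(c/B)$, where $\rho_0(\tau)=\sup\{R(\Pi):V(\Pi)\le\tau\}$. Markov's inequality gives $\rho(\varepsilon\tau)\le\rho_0(\tau)+\varepsilon$. Thus protection against all side information costs at most a factor $1/\varepsilon$ in $B$ and an additive $\varepsilon$ in risk.

The proof of (a) also applies to infinite $\mathcal H$, and to $k=0$. In the latter case $V\equiv0$, so no mechanism improves on having no data.

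## 4 Applications to Data Sharing Problems

Throughout this section $c>0$.

**1. A marketplace for mean estimation.** Recruiting more agents cannot remove the second term of Theorem 1. That term is optimal up to a factor approaching two as $c/B\to0$.

**Proposition 2.** *Consider estimating a Bernoulli mean in squared loss with $n=k=1$. If $\tau=c/B\le1/4$, every mechanism with any number of agents has guarantee at least $\tau(1-\sqrt\tau)^2$.*

**2. Learning with polynomial payments.** An SQ algorithm with tolerance $\alpha$ adaptively chooses functions $\phi:\mathcal X\to[0,1]$ and receives answers within $\alpha$ of $P\phi$. It has *risk at most $r$* if $\mathbb EL(P,h)\le r$ for every $P\in\mathcal C$ and every valid oracle.

A *learning problem* has the excess loss $L(P,h)=P\ell_h-\min_{h'\in\mathcal H}P\ell_{h'}$, where $\ell_h:\mathcal X\to[0,1]$.

For lower bounds we also allow *interactive* mechanisms. These are finite protocols in which the designer, who sees $Z$, exchanges messages with the agents over many rounds. Each agent may secretly collect her dataset at any time, and her payment stays in $[0,B]$.

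**Theorem 4.** *Let $\varepsilon\in(0,1)$.*

*(a) Suppose that an SQ algorithm with $q$ queries and tolerance $\alpha$ has risk at most $r$, on any data space. Then a data-only mechanism with*
$$k=1,\qquad m=q\Big\lceil\frac{q}{2\alpha^2\varepsilon}\Big\rceil,\qquad B=\frac{4cq}{\alpha^2\varepsilon}$$
*has risk at most $r+\varepsilon$ in every environment and every sensible profile. It runs in polynomial time whenever the algorithm and its queries do.*

*(b) Consider a learning problem. Suppose that $\sum_xP(x)^2/\nu(x)\le\Gamma$ for all $P\in\mathcal C$, where $\nu$ is a full-support distribution and $\Gamma\ge2$. Put*
$$\gamma=\frac{\min\{\varepsilon,\ c/(2B)\}}{(n+k)\,\Gamma^{n+k}}.$$
*If some mechanism, with any number of agents, has guarantee at most $r$, then an SQ algorithm with $\lceil2\log\Gamma/(\varepsilon^2\gamma^4)\rceil$ queries and tolerance $\varepsilon\gamma^2/4$ has risk at most $r+3\varepsilon$.*

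*(c) If $1/\Gamma\le P(x)/\nu(x)\le\Gamma$ for all $P\in\mathcal C$ and all $x$, then (b) also holds for interactive mechanisms.*

In (a), all agents submit at once, even though the algorithm is adaptive.

For binary classification under a fixed input distribution, let $\nu$ pair that distribution with a uniform label. Then (b) applies with $\Gamma=2$. Under constant label noise, (c) applies with a constant $\Gamma$.

**Corollary 1.** *Consider binary classification problems of size $d$, each with a fixed input distribution, and let $n+k=O(\log d)$. Risk $\varepsilon$ can be guaranteed for all $\varepsilon$ with $m$ and $B/c$ polynomial in $(d,1/\varepsilon)$ if and only if the problems are SQ-learnable with polynomially many queries and inverse polynomial tolerance.*

Parities show how strong this restriction is.

**Proposition 3.** *Consider learning parities on $\mathbb F_2^d$ under uniform inputs. If $B\le c\,2^{d-n-k}$, then under the uniform prior every interactive mechanism has an equilibrium with classification error at least $\frac12(1-2^{k-d})$.*

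**3. Learning with rare audits.** The barrier above comes from the cap on the number of trusted points. Suppose instead that the designer can obtain a full-size trusted sample, but only with probability $2^{-J}$. Scoring agents directly against it would multiply the required payments by $2^J$. A ladder of randomly invited agents reduces this factor to $O(J)$.

Consider a learning problem with $n=1$, arbitrary $\mathcal X$, and finite $\mathcal H$. For $p\in\Delta(\mathcal H)$, write $\ell_p=\sum_hp(h)\ell_h$.

**Algorithm 4 (An audit ladder).** Level $j\le J$ has $m_j=mj^3$ agents. Level $J+1$ consists of $m_{J+1}=m$ trusted points.

1. Secretly draw $G\in\{1,\dots,J+1\}$ with $\Pr(G\ge j)=2^{1-j}$.
2. Activate levels $1,\dots,G$. An invited agent learns only that she is invited, and then decides whether to collect.
3. On each active level $j$, run exponential weights over $\mathcal H$ (Lemma 4), from the uniform distribution, with gains $1-\ell_h(Y_{j,t})$. Let $p_{j,t}$ be the distribution before the $t$-th point, and let $\bar p_j$ be its average over $t$.
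4. If level $j+1$ is active, pay agent $(j,t)$ the amount $\frac B2\big(1+\ell_{p_{j,t}}(Y_{j,t})-\ell_{\bar p_{j+1}}(Y_{j,t})\big)$. Pay every other invited agent $B/2$.
5. Output $h\sim\bar p_1$.

An agent is thus paid for a point on which the next level's model beats the current one. We read (1) conditionally on being invited.

**Theorem 5.** *Algorithm 4 invites at most $52m$ agents in expectation and uses trusted data with probability $2^{-J}$. In every environment and every sensible profile, its risk is at most*
$$3\sqrt{\frac{\log|\mathcal H|}{m}}+\frac{4Jc}{B}.$$

For parities with $n=1$, holding $d/2$ trusted points with certainty requires exponential payments. Drawing $O(d/\varepsilon^2)$ trusted points with probability $2^{-d}$ requires only $B=O(cd/\varepsilon)$.

## 5 Conclusion

We determined the risk that a designer without a prior can guarantee in every equilibrium when data can be fabricated. The answer is a concave envelope of two statistical quantities, and betting on a small trusted sample attains it.

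*Limitations.* The guarantees concern the output, and individual submitted points need not be genuine. Agents are risk neutral, hold correct beliefs, sample from a common distribution, and care only about payments and costs. The lower bounds treat collection as all-or-nothing. Algorithms 2 and 3 are not computationally efficient in general. The exact formula assumes that agents decide whether to collect before hearing from the designer. We do not know the exact value for interactive mechanisms.

## A Proofs omitted from Section 2

We repeatedly use two facts that follow from the model. Given $P$, the sample $Z$ is independent of all the messages together. Given $P$, the dataset $X_i$, the sample $Z$, and the collection of the other agents' messages are mutually independent.

**Proof of Theorem 1.** By convexity, $\|\bar y_j-\psi(Z)\|\le1$. Hence $\big|\|G_i\|^2-\|G_{i-1}\|^2\big|\le1+2(i-1)$, and payments lie in $[0,B]$.

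Let $e_i=\mathbb E\|\sum_{j\le i}(\bar y_j-\theta)\|^2$. Given $P$, $\psi$ and the submissions, $\psi(Z)-\theta$ has mean zero. So under any profile,
$$\mathbb E\|G_i\|^2=e_i+i^2\sigma^2.$$

Suppose that agent $i$ switches to honesty. This changes neither $\psi$ nor $e_{i-1}$. Her term $\bar y_i-\theta$ now has mean zero given $P$, $\psi$ and the earlier submissions, and its second moment is $\sigma^2/n$. Thus $e_i$ is replaced by $e_{i-1}+\sigma^2/n$, and (1) gives
$$e_i\le e_{i-1}+\frac{\sigma^2}n+\frac{2(2i-1)c}B.$$
Summing gives $e_m\le m\sigma^2/n+2m^2c/B$. Divide by $m^2$. ∎

**Proof of Proposition 1.** Let $e_i=\mathbb E\|\hat\theta_i-\theta\|^2$ and $N_i=\sum_{j\le i}n_j$. Agent $i$'s expected payment is $B(1-e_i-\sigma^2)$. She could collect and submit $X_i$ with weight $n_i/N_i$, so in equilibrium
$$e_i\le\frac{N_{i-1}^2e_{i-1}+n_i\sigma^2}{N_i^2}+\frac cB.$$
Multiply by $N_i^2$ and sum to get $N^2e_m\le N\sigma^2+mN^2c/B$. ∎

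**Proof of Lemma 1.** The definition of $\rho$ and the choice of $\lambda$ give, for every prior,
$$R(\Pi)\le\rho(V(\Pi))\le\rho(\tau)+\lambda(V(\Pi)-\tau). \tag{2}$$

Put $V_\mu(\Pi)=\min_q\mathrm{TV}(J_\Pi,q\otimes\mu)$. Since $\operatorname{edge}(\Pi,\mu,u)=\min_q(J_\Pi-q\otimes\mu)u$, the minimax theorem (Lemma 5) gives
$$\max_u\operatorname{edge}(\Pi,\mu,u)=V_\mu(\Pi).$$
Passing to the $Z$-marginal shows that $\mathrm{TV}(\mu_\Pi,\mu)\le V_\mu(\Pi)$. With the triangle inequality, this yields
$$V(\Pi)\le V_\mu(\Pi)+\mathrm{TV}(\mu_\Pi,\mu)\le2V_\mu(\Pi). \tag{3}$$

Let $\mathcal K$ be a nonempty convex set of priors and let $a\ge0$. The function $L(\Pi,\delta)-a\operatorname{edge}(\Pi,\mu,u)$ is continuous and convex in $(\delta,u)$, which ranges over a compact convex set. It depends on $\Pi$ affinely, through the finitely many numbers $J_\Pi(x,z)$ and $\mathbb E_\Pi[P^k(z)L(P,h)]$. Lemma 5 therefore gives
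$$\min_{\delta,u}\sup_{\Pi\in\mathcal K}\big[L(\Pi,\delta)-a\operatorname{edge}(\Pi,\mu,u)\big]=\sup_{\Pi\in\mathcal K}\big[R(\Pi)-aV_\mu(\Pi)\big].$$

For (i), let $\mathcal K$ contain all priors and take $a=2\lambda$. By (2) and (3), the right side is at most $\rho(\tau)-\lambda\tau$.

For (ii), take $\mathcal K=\{\Pi:\mathrm{TV}(\mu_\Pi,\mu)\le\beta\}$ and $a=\lambda$. The right side is at most $\rho(\tau)+\lambda(\beta-\tau)$. If $\mathcal K$ is empty, any pair works. ∎

**Proof of Theorem 2.** Apply Lemma 4 to the gains $u_i(Y_i,\cdot)$, with the point mass at $Z$ as comparator. On every outcome,
$$\sum_i\Big(u_i(Y_i,Z)-\max_y\mu_iu_i(y,\cdot)\Big)\le\sqrt{mD/2}.$$

The triple $(\mu_i,\delta_i,u_i)$ depends only on $Y_1,\dots,Y_{i-1}$. So (1) reads
$$\mathbb Eu_i(X_i,Z)\le\mathbb Eu_i(Y_i,Z)+c/B.$$
Given $P$ and those submissions, $(X_i,Z)$ has law $P^n\otimes P^k$. Identifying $P$ with the point-mass prior at $P$, we obtain
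$$\frac1m\sum_i\mathbb E\operatorname{edge}(P,\mu_i,u_i)\le\frac cB+\sqrt{\frac D{2m}}=\frac\tau2.$$
By the same independence, the risk equals $\frac1m\sum_i\mathbb EL(P,\delta_i)$. Lemma 1(i), applied to point masses, bounds it by $\rho(\tau)$. ∎

## B Proofs omitted from Section 3

**Proof of Theorem 3(a).** Choose $(w_s,\Pi_s)$ with
$$\sum_sw_sV(\Pi_s)\le c/B,\qquad \sum_sw_sR(\Pi_s)\ge\rho(c/B)-\varepsilon.$$
Draw $S\sim w$ and then $P\sim\Pi_S$. Let every $S_i$ be constant and every $S_i'$ equal $S$.

Fix a mechanism. For each $s$, consider the finite game in which agents choose messages without data and $Z\sim\mu_{\Pi_s}$. Choose a mixed Nash equilibrium of this game. We claim that it is an equilibrium for all agents to collect nothing and then play the equilibrium chosen for $S$.

Let $b_s(a,z)\in[0,B]$ be agent $i$'s expected payment for message $a$ when $S=s$ and $Z=z$. Her payment under the proposed profile, given $S=s$, is
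$$v_s=\max_a\mu_{\Pi_s}b_s(a,\cdot).$$
No deviation without collection improves on this.

Suppose that she collects and sends $f(s,X_i)$. Given $S$, the other messages are independent of $(X_i,Z)$. If $q_s$ attains $V(\Pi_s)$, her conditional expected payment is
$$\mathbb E_{J_{\Pi_s}}b_s(f(s,X),Z)\le\mathbb E_{q_s\otimes\mu_{\Pi_s}}b_s(f(s,X),Z)+BV(\Pi_s)\le v_s+BV(\Pi_s).$$
She must decide to collect before seeing $S$. Her expected gain is therefore at most $B\sum_sw_sV(\Pi_s)\le c$, which proves the claim.

In this equilibrium the messages are independent of $(P,Z)$ given $S$. Given $S=s$, the output is thus a randomized rule applied to $Z$, with risk at least $R(\Pi_s)$. Average over $s$. ∎

**Proof of Theorem 3(b).** Fix an environment and an equilibrium. Define
$$F_t=(H_{t-1},\mu_t),\quad \Pi_t=\operatorname{law}(P\mid F_t),\quad \nu_t=\operatorname{law}(Z\mid F_t),\quad \nu_t'=\operatorname{law}(Z\mid H_t).$$
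Let $X_t$ denote contributor $t$'s dataset. The variable $F_t$ depends only on other agents' messages. Hence, given $F_t$, we have $P\sim\Pi_t$ and $(X_t,Z)\sim P^n\otimes P^k$. In particular, $\nu_t=\mu_{\Pi_t}$.

*Step 1: the odds are accurate.* Let $W_t$ be everything forecaster $t$ knows when she submits, including her own randomization. Put $\xi_t=\operatorname{law}(Z\mid W_t,H_{t-1})$.

She cannot affect $H_{t-1}$, and she chooses $f_t$ separately at each history. Given $(W_t,H_{t-1})$, the expectation of $\|\mu-e_Z\|_2^2$ equals $\|\mu-\xi_t\|_2^2$ plus a term that does not involve $\mu$. So in equilibrium, $\mu_t$ is almost surely a nearest grid point to $\xi_t$, and $\mathrm{TV}(\xi_t,\mu_t)\le\beta$.

Since $F_t$ is a function of $(W_t,H_{t-1})$, we have $\nu_t=\mathbb E[\xi_t\mid F_t]$. Convexity gives
$$\mathrm{TV}(\nu_t,\mu_t)\le\beta. \tag{4}$$

*Step 2: a large edge moves the posterior.* Contributor $t$ could collect and submit honestly. Therefore
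$$\begin{aligned}
\mathbb E\operatorname{edge}(\Pi_t,\mu_t,u_t)&=\mathbb E\Big[u_t(X_t,Z)-\max_y\mu_tu_t(y,\cdot)\Big]\\
&\le\frac cB+\mathbb E\big[u_t(Y_t,Z)-\mu_tu_t(Y_t,\cdot)\big]\\
&=\frac cB+\mathbb E\big[(\nu_t'-\mu_t)\,u_t(Y_t,\cdot)\big]\\
&\le\frac cB+\beta+\mathbb E\,\mathrm{TV}(\nu_t',\nu_t).
\end{aligned}$$

*Step 3: the posterior moves little on average.* Pinsker's inequality and the chain rule for mutual information give
$$2\sum_t\mathbb E\,\mathrm{TV}(\nu_t',\nu_t)^2\le\sum_tI(Z;Y_t\mid F_t)\le I(Z;H_m)\le D.$$
By Cauchy–Schwarz, $\frac1m\sum_t\mathbb E\,\mathrm{TV}(\nu_t',\nu_t)\le\sqrt{D/(2m)}$.

The risk equals $\frac1m\sum_t\mathbb EL(\Pi_t,\delta_t)$. By (4), Lemma 1(ii) applies to each $\Pi_t$. Steps 2 and 3 then bound the risk by
$$\rho(\tau)+\lambda\Big(\frac cB+2\beta+\sqrt{\frac D{2m}}-\tau\Big)\le\rho(\tau),$$
because $\frac14+\frac1{\sqrt2}<1$.

Finally, $\rho$ is concave and hence continuous on $(0,\infty)$. Together with (a), this gives the stated limit. ∎

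## C Proofs omitted from Section 4

**Proof of Proposition 2.** Let $p=\sqrt\tau\le\frac12$ and $v=\tau(1-p)$. Let the Bernoulli mean be $p\pm\sqrt v$ with equal probabilities. Both values lie in $[0,1]$, since $\sqrt v\le p$.

The posterior means are $p+v/p$ after $Z=1$ and $p-v/(1-p)$ after $Z=0$. Taking $q$ to be Bernoulli with the latter mean gives
$$V\le p\Big(\frac vp+\frac v{1-p}\Big)=\tau.$$
The Bayes risk is
$$R=v-\frac{v^2}{p(1-p)}=\tau(1-\sqrt\tau)^2.$$
Apply Theorem 3(a). ∎

**Proof of Theorem 4(a).** Split the agents into $q$ groups of size $m_0=\lceil q/(2\alpha^2\varepsilon)\rceil$. Run the SQ algorithm. Answer its $j$-th query $\phi_j$, and pay group $j$, by applying Algorithm 1 to that group with $\psi=\phi_j$. Use the same trusted point for all groups.

The query $\phi_j$ depends only on the designer's coins and on earlier groups. So Theorem 1 applies with $\sigma^2\le1/4$. By Markov's inequality and a union bound, the probability that some answer errs by more than $\alpha$ is at most
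$$\frac q{\alpha^2}\Big(\frac1{4m_0}+\frac{2c}B\Big)\le\varepsilon.$$

Now fix $P$ and all submissions, which are independent of the designer's coins. Consider the oracle that answers a $j$-th query $\phi$ by projecting group $j$'s average of $\phi$ onto $[P\phi-\alpha,P\phi+\alpha]$. This oracle is valid, so it yields risk at most $r$. The actual run agrees with this run unless some answer errs by more than $\alpha$. Since $L\in[0,1]$, the risk is at most $r+\varepsilon$. ∎

**Proof of Theorem 4(b) and (c).** We first show that for every $\mu\in\Delta(\mathcal X)$ and every prior $\Pi$,
$$\min_h\mathbb E_\Pi L(P,h)\le r+2\varepsilon+\gamma^{-2}\max_{A\subseteq\mathcal X}\mathbb E_\Pi|P(A)-\mu(A)|. \tag{5}$$

If the maximum is at least $\gamma^2$, this follows from $L\le1$. Otherwise $\mathbb E_\Pi(P(A)-\mu(A))^2\le\gamma^2$ for all $A$. Put $M_j=\mathbb E_\Pi P^j$ and $\kappa=\min\{\varepsilon,c/(2B)\}$. Lemma 2 gives $\mathrm{TV}(M_j,\mu^j)\le\kappa$ for all $j\le n+k$. We claim that $R(\Pi)\le r$.

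- In case (b), $V(\Pi)\le\mathrm{TV}(M_{n+k},\mu^n\otimes M_k)\le2\kappa\le c/B$. The claim follows from Theorem 3(a).
- In case (c), the posterior given any $Z=z$ has density at most $\Gamma^{2k}$ with respect to $\Pi$. Applying Lemma 2 to this posterior gives $\mathrm{TV}(\operatorname{law}(X_i\mid Z=z),\mu^n)\le n\Gamma^{n/2+k}\gamma\le c/B$. The claim follows from Lemma 3.

Next, $\mathrm{TV}(M_{k+1},\mu^k\otimes M_1)\le2\kappa$. So for any rule $\delta$, with $h\sim\delta(Z)$ and a fresh point $X'\sim P$,
$$\mathbb E\,\ell_h(X')\ge\min_{h'}M_1\ell_{h'}-2\kappa.$$
Subtract $\mathbb E_\Pi\min_{h'}P\ell_{h'}$ from both sides and minimize over $\delta$. This gives $\min_h\mathbb E_\Pi L(P,h)\le R(\Pi)+2\kappa$, which proves (5).

By (5) and Lemma 5, for each $\mu$ there are distributions over outputs $h$ and sets $A$ such that every $P\in\mathcal C$ satisfies
$$\mathbb E_hL(P,h)\le r+2\varepsilon+\gamma^{-2}\,\mathbb E_A|P(A)-\mu(A)|. \tag{6}$$

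Let $q$ and $\alpha$ be the stated number of queries and tolerance. The SQ algorithm starts at $\mu_1=\nu$. In round $t$ it draws $(h_t,A_t)$ from the distributions for $\mu_t$ and queries $1_{A_t}$. It sets $g_t=1_{A_t}$ if the answer is at least $\mu_t(A_t)$, and $g_t=1-1_{A_t}$ otherwise. It then updates $\mu_t$ by exponential weights with gain $g_t$. After $q$ rounds it outputs a uniformly chosen $h_t$.

Any valid answer gives $(P-\mu_t)g_t\ge|P(A_t)-\mu_t(A_t)|-2\alpha$. Jensen's inequality gives $\mathrm{KL}(P\|\nu)\le\log\Gamma$. By (6) and Lemma 4, the risk is at most
$$r+2\varepsilon+\gamma^{-2}\Big(2\alpha+\sqrt{\frac{\log\Gamma}{2q}}\Big)\le r+3\varepsilon.\qquad∎$$

Corollary 1 follows from (a) and (b), since $(n+k)2^{n+k}$ is polynomial in $d$.

**Proof of Proposition 3.** Condition on any value of $Z$. The $n$ inputs in $X_i$ are uniform. They fail to be linearly independent modulo the span of the trusted inputs with probability at most $\sum_{j<n}2^{k+j-d}\le2^{n+k-d}$. When they are independent, their labels are uniform.

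So the conditional law of $X_i$ is within $2^{n+k-d}\le c/B$ of uniform, and Lemma 3 gives an equilibrium in which nobody collects. A fresh input lies outside the span of the trusted inputs with probability at least $1-2^{k-d}$. In that case its label is uniform given $Z$, and any prediction errs with probability $1/2$. ∎

**Proof of Theorem 5.** The expected number of invitations is at most $m\sum_{j\ge1}j^32^{1-j}=52m$. Trusted data are used only when $G=J+1$, which has probability $2^{-J}$.

Define every agent's submission as what she would send if invited, and define the trusted points whether or not they are drawn. All these variables, together with $P$, are independent of $G$. Given that level $j$ is active, level $j+1$ is active with probability $1/2$. An invited agent $(j,t)$ therefore expects
$$\frac B2+\frac B4\,\mathbb E\big[\ell_{p_{j,t}}(Y_{j,t})-\ell_{\bar p_{j+1}}(Y_{j,t})\big].$$

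Neither $p_{j,t}$ nor $\bar p_{j+1}$ depends on her submission. Her genuine point is independent of both given $P$. So (1) gives
$$\mathbb E\big[P\ell_{p_{j,t}}-P\ell_{\bar p_{j+1}}\big]\le\mathbb E\big[\ell_{p_{j,t}}(Y_{j,t})-\ell_{\bar p_{j+1}}(Y_{j,t})\big]+\frac{4c}B.$$
Average over $t$ and apply Lemma 4 with comparator $\bar p_{j+1}$:
$$\mathbb EP\ell_{\bar p_j}\le\mathbb EP\ell_{\bar p_{j+1}}+\sqrt{\frac{\log|\mathcal H|}{2mj^3}}+\frac{4c}B.$$

On level $J+1$ the points are genuine. Lemma 4, with a minimizer of $P\ell_h$ as comparator, gives
$$\mathbb EP\ell_{\bar p_{J+1}}\le\mathbb E\min_hP\ell_h+\sqrt{\frac{\log|\mathcal H|}{2m}}.$$
Add these inequalities and use $(1+\sum_{j\ge1}j^{-3/2})/\sqrt2<3$. ∎

## D Proofs of technical results

**Lemma 2.** *Suppose that $\sum_xP(x)^2/\nu(x)\le\Gamma$ for all $P\in\mathcal C$, and that $\mathbb E_\Pi(P(A)-\mu(A))^2\le\sigma^2$ for all $A\subseteq\mathcal X$. Then $M_j=\mathbb E_\Pi P^j$ satisfies $\mathrm{TV}(M_j,\mu^j)\le j\,\Gamma^{j/2}\sigma$.*

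*Proof.* For $l\ge0$, two applications of Cauchy–Schwarz give
$$\begin{aligned}
\mathrm{TV}(M_{l+1},M_l\otimes\mu)&=\sum_{x\in\mathcal X^l}\max_A\mathbb E_\Pi\big[P^l(x)(P(A)-\mu(A))\big]\\
&\le\sigma\sum_{x\in\mathcal X^l}\sqrt{\mathbb E_\Pi P^l(x)^2}\\
&\le\sigma\Big(\sum_{x\in\mathcal X^l}\frac{\mathbb E_\Pi P^l(x)^2}{\nu^l(x)}\Big)^{1/2}\le\sigma\Gamma^{l/2}.
\end{aligned}$$
Apply the triangle inequality along the distributions $M_l\otimes\mu^{j-l}$ for $l=0,\dots,j$. ∎

**Lemma 3.** *Suppose that under the prior $\Pi$, some $q$ satisfies $\mathrm{TV}(\operatorname{law}(X_i\mid Z=z),q)\le c/B$ for every $z$ of positive probability. Then, with no side information, every interactive mechanism has a Nash equilibrium in which nobody collects. Its risk is at least $R(\Pi)$.*

*Proof.* Take an equilibrium of the finite game in which collection is forbidden. Consider any deviation by agent $i$ in the full game. Compare it with the strategy that acts identically, except that it draws $\tilde X\sim q$ privately in place of collecting. That strategy belongs to the restricted game, so it earns at most the equilibrium payment.

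Couple the two runs using the same $Z$ and the same remaining coins. Given $Z$, couple $X_i$ and $\tilde X\sim q$ optimally and independently of those coins. Then $\tilde X$ is independent of $Z$, and $\Pr(X_i\ne\tilde X\mid Z)\le c/B$.

The event $E$ that the deviation collects is determined by $Z$ and the coins. The runs agree unless $E$ occurs and $X_i\neq\tilde X$, which has probability at most $\Pr(E)\,c/B$. The gain in payment is therefore at most $c\Pr(E)$, the expected cost of collecting. So the deviation is not profitable.

In this equilibrium the output is a randomized function of $Z$, so its risk is at least $R(\Pi)$. ∎

## E Known results

**Lemma 4 (Exponential weights; see [24]).** *Let $\mu_1$ have full support on a finite set, and let $g_1,\dots,g_m$ be arbitrary functions from that set to $[0,1]$. For $D>0$, put $\eta=\sqrt{8D/m}$ and $\mu_{t+1}\propto\mu_te^{\eta g_t}$. Every distribution $Q$ with $\mathrm{KL}(Q\|\mu_1)\le D$ satisfies*
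$$\sum_t(Q-\mu_t)g_t\le\sqrt{mD/2}.$$

*Proof.* Hoeffding's lemma gives
$$\mathrm{KL}(Q\|\mu_t)-\mathrm{KL}(Q\|\mu_{t+1})=\eta Qg_t-\log\mu_te^{\eta g_t}\ge\eta(Q-\mu_t)g_t-\eta^2/8.$$
Summing over $t$ bounds the total by $D/\eta+\eta m/8=\sqrt{mD/2}$. ∎

**Lemma 5 (Minimax theorem [25]).** *Let $U$ and $W$ be nonempty convex subsets of Euclidean spaces, with $U$ compact. Let $f:U\times W\to\mathbb R$ be continuous, convex in its first argument, and concave in its second. Then*
$$\min_{u\in U}\sup_{w\in W}f(u,w)=\sup_{w\in W}\min_{u\in U}f(u,w).$$
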